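# THE COST OF A COMMON WITNESS IN DIVERSE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In causal discovery from diverse data, a mechanism counts as stable when some conditioning set, a *common witness*, gives its variable the same conditional law in two domains. Diverse-FCI looks for this set by trying every subset of the $n$ variables. We ask whether such a search is necessary when each domain is sparse. The answer depends on the number $f$ of unchanged variables that lie on directed cycles in the union of the two graphs. If the domain PAGs have degree at most $d$, we find all stable variables and a witness for each with $n^{f+O(1)}2^{O(d(f+1))}$ tests and time. Conversely, $2^{\Omega(df)}$ invariance tests are necessary, and this bound reaches $2^{(1-9/(d+1))n}$. It holds even when the PAGs are given, inv-faithfulness holds, and the graphs differ only by one deleted and one added edge. A single edge addition, deletion or reversal always has $f=0$. Both bounds rest on an exact graphical criterion for the existence of a witness. The criterion also determines which groups of domains can share a witness, and shows that inv-faithfulness is generic when $f=0$ but can be unsatisfiable otherwise.

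## 1 INTRODUCTION

Datasets from related environments often share some causal mechanisms even though their causal graphs differ. Anonymous (2026) develops causal discovery for this setting, allowing latent confounders and requiring no common causal order. A variable $X$ is *stable* for two domains if its mechanism is unchanged and $P^{(0)}(x\mid w)=P^{(1)}(x\mid w)$ for some observed set $W$. The remaining variables form the mechanism-shift set $I^{(0,1)}$, on which the augmented graphs and the Diverse-FCI algorithm are built. The algorithm finds $W$ by exhaustive search.

When the domains have the same graph, little search is needed. A stable variable is witnessed by its parents in the maximal ancestral graph, so $2^d$ tests suffice at degree $d$. Sparsity also makes within-domain learning polynomial (Claassen et al., 2013). This suggests a question: *does sparsity still make witnesses easy to find when the graphs differ?*

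Consider two domains with the edges $A_t\to X_t$ for $t=1,\dots,m$ and the path $X_1\leftrightarrow\cdots\leftrightarrow X_m$. For $t<m$, add $X_{t+1}\to A_t$ in domain $t \bmod 2$ only. The mechanisms of the $A_t$ change and the others do not, so the domain indicator $F$ points to each $A_t$.

In either domain alone, at most three variables separate $X_1$ from $F$. A common witness must contain $A_1$. In domain 1 this opens $F\to A_1\leftarrow X_2\leftrightarrow X_1$, so $X_2$ is needed, and then $A_2$. In domain 0 this opens $F\to A_2\leftarrow X_3\leftrightarrow X_2\leftrightarrow X_1$, so $X_3$ and $A_3$ are needed. Each repair in one domain opens a path in the other, and the only witness is the set of all other variables.

Local search therefore fails. In this example, however, witnesses can be built one from another, starting at $X_m$. We show that the obstacle to such an induction is a directed cycle that passes through unchanged variables and uses edges of both domains.

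Our contributions are:

- We give a polynomial-time criterion for the existence of a common witness, together with a canonical witness (Theorem 3.4).
- We show that the groups of domains with a common witness can form any simplicial complex. Checking groups of size $n-1$ always suffices, and no smaller size does (Theorem 4.1).
- We determine when inv-faithfulness can hold (Proposition 5.2).
- Our main result is a search algorithm that is polynomial for fixed $d$ and $f$, with a lower bound exponential in $df$ (Theorems 6.1 and 6.2).

## 2 BACKGROUND AND RELATED WORK

**Diverse systems:** There are $n$ observed variables $\mathbf V$ and a set of mutually independent latent roots. Every variable takes finitely many values, at least two. Each domain $k$ has a DAG on these variables. A *mechanism* is the conditional probability table of an observed variable given its observed and latent parents.

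A *system* specifies the DAGs and, for each variable, which domains share its mechanism. Those domains give it the same parents. Distinct mechanisms are free, strictly positive parameters, as are the latent laws. Latent laws are common to all domains; a latent whose law changes is treated as two different latents.

We write $\mathcal G^{(k)}$ for the acyclic directed mixed graph (ADMG) of domain $k$. Two variables are *spouses*, $u\leftrightarrow v$, when they share a latent parent. For a group $J$ of domains, the *changed set* $C^J$ contains the variables whose mechanism is not shared by all of $J$. The graphs of $J$ agree on the parents of each unchanged variable and on the bidirected edges between unchanged variables.

**Ancestral graphs:** Separation means m-separation. A partial ancestral graph (PAG) represents a Markov equivalence class of maximal ancestral graphs (MAGs). We use five standard facts.

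- **(F1)** In a DAG, $Z$ separates two sets if and only if it separates them in the moral graph of the ancestors of the three sets (Lauritzen et al., 1990).
- **(F2)** If $Z$ separates $u,v$ and $O\ni u,v$ contains its own ancestors, then $Z\cap O$ separates $u,v$. Consequently an *irreducible* separator, one from which no single vertex can be removed, consists of ancestors of $u$ or $v$ (Tian et al., 1998).
- **(F3)** Let $X\in A\subseteq H$. If every $u\in H\setminus A$ is separated from $X$ by $H\setminus\{u,X\}$, then $H\setminus A$ is separated from $X$ by $A\setminus\{X\}$. This is the intersection property.
- **(F4)** The separations of an ADMG within a vertex subset $O$ are those of its *MAG over $O$*. There, two vertices are adjacent when no subset of $O$ separates them, and the edge has a tail at $u$ exactly when $u$ is an ancestor of the other endpoint. Two vertices have no separator at all exactly when an *inducing path* joins them, meaning a path whose interior vertices are all colliders and ancestors of an endpoint (Richardson & Spirtes, 2002).
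- **(F5)** From the skeleton of a MAG and one separator for each nonadjacent pair, the FCI rules yield its PAG, and from the PAG one obtains a Markov equivalent MAG (Zhang, 2008). This takes polynomial time.

**Related work:** For one graph, the existence and construction of separators are well understood (Tian et al., 1998). Our requisite sets are those of Geiger et al. (1990) and Shachter (1998). Jaber et al. (2020), Xiang (2026) and Kühne et al. (2026) study invariant conditioning sets under latent confounding within a single augmented graph. Mascaro & Castelletti (2023) allow parent sets to change but exclude confounding, in which case the parents of an unchanged variable always form a witness.

The closest algorithmic result is FCI+, which learns a PAG of degree $d$ with $n^{O(d)}$ independence tests (Claassen et al., 2013). We borrow its idea of closing a set under the separators of its pairs. It does not apply directly here, because $F$ may have large degree and an invariance test reveals only the conjunction of separations in two different graphs. Our pruning step adapts the observation that minimal invariant sets consist of ancestors (Mogensen et al., 2022).

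For lower bounds, Zhang et al. (2024) show that the number of independence tests can be exponential in a clique size. Gu et al. (2025) prove NP-hardness of finding an invariant linear predictor. Our lower bound is unconditional and holds at constant degree.

**Notations:** $\mathrm{pa}_k$ and $\mathrm{An}_k$ denote parents and ancestors in $\mathcal G^{(k)}$, with each vertex its own ancestor. We drop $k$ for the parents of unchanged variables. $\mathrm{Adj}_k(v)$ is the neighborhood of $v$ in the PAG of domain $k$. The graph $\mathcal G+F_T$ is $\mathcal G$ with a new root $F$ pointing to each member of $T$. All proofs are in Appendix A.

## 3 WHEN A COMMON WITNESS EXISTS

We first identify the mechanisms on which a conditional law depends.

**Definition 3.1.** For disjoint $Y\ne\emptyset$ and $W$, the *requisite set* $Q_k(Y\mid W)$ is the least $Q\supseteq Y$ such that, for every $v\in Q$, the following hold in $\mathcal G^{(k)}$:

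- **(R1)** every parent of $v$ outside $W$ is in $Q$;
- **(R2)** every spouse of $v$ in $\mathrm{An}_k(Y\cup W)$ is in $Q$;
- **(R3)** if $v\notin W$, every child of $v$ in $\mathrm{An}_k(Y\cup W)$ is in $Q$.

The pair $(Y,W)$ is an *invariance* of $J$ if $Q_k(Y\mid W)\cap C^J=\emptyset$ for all $k\in J$. When $Y=\{X\}$, we call $W$ a *witness* and $X$ *stable* for $J$.

**Proposition 3.2.**

1. *$W$ separates $Y$ from $F$ in $\mathcal G^{(k)}+F_T$ if and only if $Q_k(Y\mid W)\cap T=\emptyset$.*
2. *An invariance of $J$ has the same requisite set in every domain of $J$.*
3. *If $(Y,W)$ is an invariance of $J$, then $P^{(k)}(y\mid w)$ is the same for all $k\in J$. Otherwise this equality fails for almost all parameters.*

For generic parameters, Definition 3.1 therefore agrees with the distributional notion of stability in Anonymous (2026). The next definition formalizes the alternating repairs of Section 1.

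**Definition 3.3.** A set $R\ni X$ is *$X$-closed* in $\mathcal G^{(k)}$ if it contains every vertex of $\mathrm{An}_k(R)$ that is a spouse of a member of $R$ or a child of $X$. The *closure* $R^J(X)$ is the least set that is $X$-closed in every graph of $J$.

The closure is computed in polynomial time by starting from $\{X\}$ and adding one violating vertex at a time.

**Theorem 3.4.** *$X$ is stable for $J$ if and only if $R=R^J(X)$ is disjoint from $C^J$. In that case $(R\cup\mathrm{pa}(R))\setminus\{X\}$ is a witness, and the requisite set of every witness contains $R$.*

For a single graph this is the inducing-path criterion. In general it differs from that criterion applied to the union of the graphs. For example, take $u\leftrightarrow X\leftarrow b$ in both domains, $u\to a$ in domain 0 and $a\to b$ in domain 1, with only $X$ unchanged. The union has the inducing path $F\to u\leftrightarrow X$, yet $\{b\}$ is a witness.

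## 4 WITNESSES FOR GROUPS OF DOMAINS

Suppose the domains share one graph, or have no confounders. Then $R^J(X)$ does not depend on $J$. Stability of $X$ is thus an equivalence relation on domains, and each class has one witness. For general systems, the only surviving law is that a witness for a group serves its subgroups.

**Theorem 4.1.**

1. *Let $\Delta$ be any family of nonempty groups of domains that contains all singletons and is closed under nonempty subsets. There is a system with a common causal order, and a variable $X$ whose mechanism never changes, such that $X$ is stable for $J$ exactly when $J\in\Delta$.*
2. *Let $n\ge3$. If $X$ is stable for every subgroup of $J$ with at most $n-1$ domains, then it is stable for $J$. For every such $n$, this fails with $n-2$ in place of $n-1$.*

In particular, pairwise stability need not be transitive. With four variables, $X$ can lie outside every pairwise shift set although no conditional law of $X$ is common to all domains.

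## 5 CYCLES ACROSS DOMAINS

From now on, fix two domains $0,1$ with changed set $C$. With more domains, the results apply to each pair.

**Definition 5.1.** The *union graph* contains the directed edges of both domains, and $\mathrm{An}_\cup$ denotes ancestors in it. A variable is *cyclic* if it lies on a directed cycle of the union graph. The *support* $S$ is the union of the requisite sets of all invariances.

Every stable variable lies in $S$, and $S\cap C=\emptyset$.

The inv-faithfulness assumption of Anonymous (2026) requires faithfulness within each domain. By Proposition 4.4 of that paper, it also requires each equality $P^{(0)}(y\mid w)=P^{(1)}(y\mid w)$ to be explained by a separation from $F$ in both graphs. Here $F$ points to the whole shift set $I^{(0,1)}$, including the unchanged variables that lack a witness.

**Proposition 5.2.**

1. *Every member of $S$ that is not cyclic is stable.*
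2. *If every member of $S$ is stable, then almost all parameters are inv-faithful. Otherwise none are.*

So inv-faithfulness is generic whenever no unchanged variable is cyclic.

The second alternative also occurs. Take $A_1\to X_1$, $A_2\to X_2$ and $X_1\leftrightarrow X_2\leftrightarrow Y$. Add $X_1\to A_2$ in domain 0 and $X_2\to A_1$ in domain 1, with $C=\{A_1,A_2\}$. The closure of $X_2$ acquires $X_1$ in domain 0 and then $A_1$ in domain 1, so $X_2$ is not stable. However, $Y$ given all other variables has requisite set $\{Y,X_1,X_2\}$, so $X_2\in S$.

## 6 SEARCHING FOR A WITNESS

The learner does not know the ADMGs or $C$, so it cannot compute closures. It receives the two within-domain PAGs, which answer all conditional independence queries. It may also make *invariance tests*, which report whether a chosen pair $(Y,W)$ is an invariance. Comparing conditional laws gives these answers for generic parameters, and also under inv-faithfulness.

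Our algorithm guesses the MAG parents of the cyclic members of $S$ and learns the other variables from upstream to downstream. Earlier witnesses let it reconstruct, for each domain separately, the separations involving $F$. It then carries out the alternating repairs without further tests.

For each pair $u,v$ nonadjacent in the PAG of domain $k$, fix an irreducible separator $\mathrm{Sep}_k(u,v)$. A *list* assigns to some variables $v$ two sets $N_0(v),N_1(v)$, intended to separate $v$ from $F$ in the respective domains.

---

**Algorithm 1: Witness search**

**Input:** the two PAGs, invariance tests, and an integer $f$.

Perform one run for every $Z\subseteq\mathbf V$ with $|Z|\le f$ and every choice of sets $N_k(z)\subseteq\mathrm{Adj}_k(z)$, for $z\in Z$ and $k=0,1$. Put $Z^+=Z\cup\bigcup_{z\in Z}N_0(z)$.

A run starts with no stored witnesses and has $n$ rounds. In each round, for each $X$ without a stored witness and each choice of $N_k(X)\subseteq\mathrm{Adj}_k(X)$, $k=0,1$:

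1. List $X$ and the members of $Z\setminus\{X\}$ with their chosen sets. List every other variable that has a stored witness, using that witness for both domains.
2. Obtain $W$ from Algorithm 2 and test whether it is a witness for $X$. If not, go to the next choice.
3. While $W\setminus D$ is a witness for some nonempty $D\subseteq W$ with $|D|=1$ or $D\subseteq Z^+$, replace $W$ by $W\setminus D$. Store $W$ and go to the next variable.

**Output:** all witnesses stored in any run.

---

**Algorithm 2: Candidate for $X$ from a list**

1. Let $U$ be the least set that contains $X$, the sets $N_0(v),N_1(v)$ of its listed members, and every $\mathrm{Sep}_k(u,v)$ with $u,v\in U$.
2. For each $k$, build a MAG $\mathcal M_k$ on $U\cup\{F\}$ by (F5). Use the adjacencies of PAG $k$, and join $F$ to the unlisted variables. Use the separators $\mathrm{Sep}_k(u,v)\cup\{F\}$ and $N_k(v)$. If the construction fails, return $\emptyset$. Otherwise fix an irreducible separator in $\mathcal M_k$ for each nonadjacent pair.
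3. Put $A=\{X\}$. Repeat the following for $k=0,1$ until $A$ stops growing:
   - Let $H$ be the least superset of $A\cup\{F\}$ containing the fixed $\mathcal M_k$-separator of each of its nonadjacent pairs.
   - Add to $A$ every $u\in H\setminus\{X,F\}$ that $H\setminus\{u,X\}$ does not separate from $X$ in $\mathcal M_k$.
4. Return $A\setminus\{X\}$.

---

**Theorem 6.1.** *Suppose both PAGs have degree at most $d\ge1$ and at most $f$ unchanged variables are cyclic. Algorithm 1 returns a witness for every stable variable and for no other variable. It makes at most*
$$(n+1)^f\,4^{df}\,n^2\left(4^d+n+2^{f(d+1)}\right)$$
*invariance tests and runs in time $n^{f+O(1)}2^{O(d(f+1))}$.*

Together with FCI+, this makes the skeleton phase of Diverse-FCI polynomial for fixed $d$ and $f$. Without a bound on $f$, a nearly exhaustive search is unavoidable.

**Theorem 6.2.** *Let $s\ge1$, let $m\ge2$ be even, and put $n=(s+3)m$, $d=3s+8$ and $f=2m$. There is a family of two-domain systems on $n$ variables such that:*

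1. *all members have the same pair of PAGs, of degree at most $d$, and at most $f$ unchanged cyclic variables;*
2. *in each member, $\mathcal G^{(1)}$ arises from $\mathcal G^{(0)}$ by deleting one directed edge and adding another;*
3. *in each member, almost all parameters are inv-faithful;*
4. *every deterministic adaptive algorithm that decides whether a designated variable is stable makes, in the worst case, at least*
$$2^{sm}=2^{f(d-8)/6}=2^{(1-9/(d+1))\,n}$$
*invariance tests. A randomized algorithm with error probability at most $1/3$ needs at least a third as many.*

Degree 11 already forces $2^{n/4}$ tests. On these instances, the upper and lower bounds are both $2^{\Theta(df)}$ once $d\ge\log_2 n$. The two theorems also give a sharp threshold in the number of edge edits.

**Corollary 6.3.** *Suppose the domains have a common causal order, or their directed edges differ by one addition, deletion or reversal. Then $O(4^dn^2+n^3)$ tests suffice, however the tables and confounding differ. With two directed-edge edits, $2^{\Omega(n)}$ tests can be necessary at constant degree.*

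## 7 CONCLUSION

Sparse domains can hide their common witnesses from any subexponential number of invariance tests. This requires many unchanged variables on cycles of the union graph. When there are few, the search is polynomial, even though a witness may have to contain every other variable.

Our results assume exact test answers, and Algorithm 1 needs an upper bound on $f$. We have not determined whether its factor $n^f$ is necessary. The lower bound concerns conditional independence and invariance tests, and does not cover methods that compare other functionals of the distributions.

## A PROOFS

We repeatedly use two consequences of Definition 3.1. First, $Q_k(Y\mid W)\subseteq\mathrm{An}_k(Y\cup W)$. Second, any superset of $Y$ that satisfies (R1)–(R3) contains $Q_k(Y\mid W)$.

### A.1 Proof for Proposition 3.2

**Part 1.** The *family* of a variable consists of itself and its observed and latent parents. Call two members of $\mathrm{An}_k(Y\cup W)$ *linked* if their families meet outside $W$. The moral graph is the union of the cliques on families. By (F1), $F$ is therefore connected to $Y$ given $W$ exactly when a chain of links joins $Y$ to a member of $T$.

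Each of (R1)–(R3) follows a link. The only other kind of link is a common observed parent outside $W$, and it is traversed by (R1) followed by (R3). So $Q_k(Y\mid W)$ is exactly the set reached from $Y$ by links.

**Part 2.** Let $i,j\in J$ and $Q=Q_i(Y\mid W)$. For $v\in Q$, take a shortest directed path from $v$ to $Y\cup W$ in $\mathcal G^{(i)}$. By (R3) it lies in $Q$. Since the members of $Q$ are unchanged, the path also exists in $\mathcal G^{(j)}$. Hence $Q\subseteq\mathrm{An}_j(Y\cup W)$.

Every rule application that generates $Q$ in domain $i$ uses an edge within $Q$, so it is also valid in domain $j$. Thus $Q_i(Y\mid W)\subseteq Q_j(Y\mid W)$, and symmetry gives equality.

**Part 3.** Let $Q$ be the requisite set of an invariance. Factorize the law of $\mathrm{An}_k(Y\cup W)$ and its latent parents. By Part 1, the factors of $Q$ and of its latent parents share no variable outside $W$ with the remaining factors. The remaining factors therefore cancel from $P^{(k)}(y\mid w)$. What is left is the same for all $k\in J$.

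Conversely, let $v\in Q_k(Y\mid W)\cap C^J$. Choose $j\in J$ that does not share domain $k$'s mechanism for $v$. Add a binary root $F\to v$ to the DAG of domain $k$. Almost all parameters of a discrete DAG are faithful (Meek, 1995). By Part 1, there are thus two tables for $v$ that give different values of $P^{(k)}(y\mid w)$, with all other parameters fixed.

Switching between these tables leaves $P^{(j)}$ unchanged. So the equality between domains $j$ and $k$ is a nontrivial polynomial condition on the parameters, and it holds only on a null set. ∎

### A.2 Proof for Theorem 3.4

Let $W$ be a witness, with common requisite set $Q$. We have $\mathrm{An}_k(Q)\subseteq\mathrm{An}_k(\{X\}\cup W)$ and $X\notin W$. Hence (R2) and (R3) make $Q$ an $X$-closed set in every graph of $J$. It follows that $R\subseteq Q$, and so $R\cap C^J=\emptyset$.

Conversely, suppose $R\cap C^J=\emptyset$, and put $W=(R\cup\mathrm{pa}(R))\setminus\{X\}$. Then $\mathrm{An}_k(\{X\}\cup W)=\mathrm{An}_k(R)$, and $X$ is the only member of $R\cup\mathrm{pa}(R)$ outside $W$. Therefore $R$ satisfies (R1)–(R3) in every domain of $J$. This gives $Q_k(X\mid W)\subseteq R$, so $W$ is a witness. ∎

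### A.3 Proof for Theorem 4.1

**Part 1.** For each minimal group $\{k_1,\dots,k_q\}$ outside $\Delta$, we have $q\ge2$. Introduce new variables $A,V_1,\dots,V_{q-1}$ for that group. In every domain, include
$$A\to X\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_{q-1}.$$
Add $V_i\to A$ in domain $k_i$ for $i<q$. Add $V_{q-1}\leftrightarrow A$ in domain $k_q$, using a latent that is a parent of $V_{q-1}$ in all domains. Give $A$ a different mechanism in every domain, and share all other mechanisms. A common causal order puts all the $V_i$ first, then all the $A$, then $X$.

Suppose $J$ contains one of these groups. The closure of $X$ acquires $V_1,\dots,V_{q-1},A$ in turn. Since $A\in C^J$, there is no witness.

Suppose $J$ contains none of them. For each group, take the least $i$ with $k_i\notin J$, and collect $V_1,\dots,V_{i-1}$. Together with $X$, the collected variables form an $X$-closed set in every graph of $J$. Indeed, if $i<q$ then $V_i$ has no children in those graphs, and if $i=q$ then $A$ has no spouse. All members of this set are unchanged, so a witness exists.

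**Part 2.** For sharpness, apply the construction to $n-1$ domains, with only the full group outside $\Delta$. It uses exactly $n$ variables.

For the upper bound, suppose $X$ is not stable for $J$. Generate its closure as $X=v_0,v_1,\dots,v_t$, stopping at the first vertex in $C^J$. Let domain $k_i$ justify the addition of $v_i$, and put $J_0=\{k_1,\dots,k_t\}$. Any subgroup that contains $J_0$ and has two different mechanisms for $v_t$ lacks a witness.

- If $t=0$, two domains that differ on $X$ suffice.
- If $1\le t\le n-2$, add to $J_0$ one domain that differs from $k_1$ on $v_t$.
- If $t=n-1$, then $C^J=\{v_t\}$. If the domains of $J_0$ differ on $v_t$, use $J_0$. Otherwise they all have the same graph, so $k_1$ justifies every step. Use $k_1$ and one domain that differs from it on $v_t$.

Each case gives a subgroup of size at most $n-1$ without a witness. ∎

### A.4 Proof for Proposition 5.2

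**Part 1.** Let $v$ be a noncyclic member of the requisite set $Q$ of an invariance. Put $R=Q\cap\mathrm{An}_\cup(v)$. A spouse of $R$ in $\mathrm{An}_k(R)$ belongs to $Q$ by (R2), and it also belongs to $\mathrm{An}_\cup(v)$. No child of $v$ lies in $\mathrm{An}_k(R)$, because $v$ is not cyclic. Thus $R$ is $v$-closed in both graphs and avoids $C$. Theorem 3.4 shows that $v$ is stable.

**Part 2.** By Proposition 3.2(1), the cross-domain part of inv-faithfulness says that every true equality has requisite sets disjoint from $I^{(0,1)}\supseteq C$.

Suppose some parameters satisfy this condition. Every invariance gives a true equality, so $S\cap I^{(0,1)}=\emptyset$. Every variable outside $I^{(0,1)}$ satisfies some true equality, which must then be an invariance. Hence every member of $S$ is stable.

Conversely, suppose every member of $S$ is stable. For almost all parameters, each domain is faithful, the true equalities are exactly the invariances, and $I^{(0,1)}=\mathbf V\setminus S$. These parameters are inv-faithful by the definition of $S$. ∎

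### A.5 Proof for Theorem 6.1

Put $\widehat{\mathcal G}^{(k)}=\mathcal G^{(k)}+F_{\mathbf V\setminus S}$. By Proposition 3.2(1) and the definition of $S$, a set is a witness for $v$ if and only if it separates $v$ from $F$ in both of these graphs.

Let $\Pi_k(v)$ be the parents of $v$ in the MAG of $\mathcal G^{(k)}$ over $\mathbf V$. Then
$$\mathrm{pa}_k(v)\subseteq\Pi_k(v)\subseteq\mathrm{Adj}_k(v)\cap\mathrm{An}_k(v).$$

**Lemma A.1.** *If $v\in S$, then $\Pi_k(v)$ separates $v$ from $F$ in $\widehat{\mathcal G}^{(k)}$.*

*Proof.* Let $D$ consist of the vertices joined to $v$ by bidirected paths within $\mathrm{An}_k(v)$, including $v$. By (R2), $D$ lies in the requisite set of any invariance whose requisite set contains $v$. So $D\subseteq S$.

An inducing path from a proper ancestor of $v$ to $v$ lies in $\mathrm{An}_k(v)$, and by acyclicity it ends with an arrowhead at $v$. Hence $\Pi_k(v)=(D\cup\mathrm{pa}_k(D))\setminus\{v\}$. The set $D$ satisfies (R1)–(R3) for $v$ given $\Pi_k(v)$. The claim follows from Proposition 3.2(1). ∎

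**Lemma A.2.** *Let $X$ be stable. Suppose the listed members of $\mathrm{An}_\cup(X)$ are exactly those in $S$. Suppose also that, for each such $v$ and each $k$, the set $N_k(v)$ lies in $\mathrm{An}_\cup(X)$ and separates $v$ from $F$ in $\widehat{\mathcal G}^{(k)}$. Then Algorithm 2 returns a witness for $X$.*

*Proof.* By (F2) and the hypotheses, $U\subseteq\mathrm{An}_\cup(X)$.

Adding the root $F$ does not change inducing paths between observed variables. A separator in $\mathcal G^{(k)}$ remains a separator in $\widehat{\mathcal G}^{(k)}$ once $F$ is added to it. The unlisted members of $U$ are children of $F$. Step 2 therefore uses the true skeleton of the MAG of $\widehat{\mathcal G}^{(k)}$ over $U\cup\{F\}$, with valid separators. By (F4) and (F5), $\mathcal M_k$ and $\widehat{\mathcal G}^{(k)}$ have the same separations on this set. Moreover, two vertices are adjacent in $\mathcal M_k$ only if they have no separator at all in $\widehat{\mathcal G}^{(k)}$.

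Let $R$ be the closure of $X$. By Theorem 3.4, $R\subseteq S$. We show that Step 3 maintains $A\subseteq R\cup\mathrm{pa}(R)$.

Assume this inclusion at the start of an iteration for domain $k$. Put $T=\mathrm{An}_k(R)\cup\{F\}$, which contains its own ancestors in $\widehat{\mathcal G}^{(k)}$. By (F2), $H\subseteq T$. Each of $H$ and $T$ contains a separator for every separable pair of its members: $H$ by construction and $T$ by (F2). By (F4), the MAG over $H$ is thus an induced subgraph of the MAG over $T$.

Now let $u\in H\setminus\{X\}$ be connected to $X$ given $H\setminus\{u,X\}$. In the MAG over $H$, some path joins them whose interior vertices are all colliders. The same path lies in the MAG over $T$, so $u$ and $X$ are connected given $T\setminus\{u,X\}$. Hence $\widehat{\mathcal G}^{(k)}$ has a path from $X$ to $u$ within $T$ whose interior vertices are all colliders.

The first interior vertex, if any, is a child or spouse of $X$. Each later interior vertex is a spouse of its predecessor. Since $R$ is $X$-closed, they all lie in $R$. The endpoint $u$ is a child of $X$, or a parent or spouse of a member of $R$. It is not $F$, because $R\subseteq S$. Thus $u\in R\cup\mathrm{pa}(R)$.

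This preserves the inclusion. It also shows that $F$ is always separated from $X$ by $H\setminus\{F,X\}$.

At termination, in each domain, every $u\in H\setminus A$ is therefore separated from $X$ by $H\setminus\{u,X\}$. By (F3), $A\setminus\{X\}$ separates $X$ from $F$ in both augmented graphs. ∎

Call a run *correct* if $Z$ is the set of cyclic members of $S$ and $N_k(z)=\Pi_k(z)$ for all $z\in Z$ and both $k$. Since $S\cap C=\emptyset$, Algorithm 1 performs this run.

**Lemma A.3.** *In the correct run, a witness stored for $X$ lies in $\mathrm{An}_\cup(X)$.*

*Proof.* Let $W$ be the stored witness and $Q$ its requisite set. If some $w\in W$ lay outside $Q\cup\mathrm{pa}(Q)$, then $Q$ would still satisfy (R1)–(R3) for $W\setminus\{w\}$. Pruning would not have stopped. Hence $W\subseteq Q\cup\mathrm{pa}(Q)$.

Suppose $W\not\subseteq\mathrm{An}_\cup(X)$. Among the strongly connected components of the union graph that meet $W\setminus\mathrm{An}_\cup(X)$, let $B$ be the last in a topological order. No directed path leads from $B$ to $(W\cup\{X\})\setminus B$. Apply (F2) in both augmented graphs to the set
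$$\{F\}\cup\mathrm{An}_\cup\big((W\cup\{X\})\setminus B\big).$$
It follows that $W\setminus B$ is a witness.

If $|B|=1$, pruning could have removed $W\cap B$. Otherwise every member of $B$ is cyclic. Consider $w\in W\cap B$. If $w\in Q$, then $w\in Z$. If not, $w$ is a parent of some $q\in Q$. A directed path leads from $q$ to $W\cup\{X\}$, and it must end in $B$. So $q\in B$, which gives $q\in Z$ and $w\in\Pi_0(q)$.

Thus $W\cap B\subseteq Z^+$, and pruning could again have removed it. Both cases contradict the termination of pruning. ∎

We now prove the theorem. Every stored set has passed a test, so it is a witness.

We claim that the correct run stores a witness for each stable $X$ by the end of round $|\mathrm{An}_\cup(X)|$, and use induction on this number. Let $v\ne X$ be a noncyclic member of $S\cap\mathrm{An}_\cup(X)$. It is stable by Proposition 5.2, and $\mathrm{An}_\cup(v)\subsetneq\mathrm{An}_\cup(X)$. By induction it already has a stored witness. By Lemma A.3, that witness lies in $\mathrm{An}_\cup(X)$.

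The cyclic members of $S$ are listed with valid sets by Lemma A.1. Variables outside $S$ are neither in $Z$ nor stable, so they are not listed when $X$ is processed. When the algorithm tries $N_k(X)=\Pi_k(X)$, the hypotheses of Lemma A.2 hold and the test succeeds.

There are at most $(n+1)^f4^{df}$ runs. Each tests at most $n^24^d$ candidates and prunes at most $n$ witnesses. Pruning one witness takes at most $n$ passes, each with at most $n+2^{f(d+1)}$ tests. Algorithm 2 and the computation of the sets $\mathrm{Sep}_k$ take polynomial time. ∎

### A.6 Proof for Theorem 6.2

**Construction.** For $t=1,\dots,m$, take variables $A_t,X_t,B_t$ and $s$ *pendants* $E_{t,1},\dots,E_{t,s}$. Whenever the indices are in range, both domains contain
$$A_t\to X_t\to B_t,\qquad X_t\leftrightarrow X_{t+1},\qquad A_t\to A_{t+2},\qquad B_t\to B_{t+2}.$$
Domain 0 also contains $B_{m-1}\to A_2$. Domain 1 instead contains $B_m\to A_1$.

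For a set $\sigma$ of pendants, add to both domains $E_{t,l}\to X_t$ if $E_{t,l}\in\sigma$, and $E_{t,l}\leftrightarrow X_t$ otherwise. Use one latent per bidirected edge.

Both graphs are acyclic, and property 2 holds. In domain 0, every odd-indexed $X$ is an ancestor of every even-indexed $X$. In domain 1 the parities are exchanged.

In the system $\Sigma_\sigma$, the changed variables are the $A_t$ and all pendants. The *null system* $\Sigma_\bot$ has the graphs of $\sigma=\emptyset$, with the $X_t$ changed as well. The family consists of $\Sigma_\bot$ and the $2^{sm}$ systems $\Sigma_\sigma$. Each has at most $2m$ unchanged variables.

**The PAGs.** A pendant has no observed parents and exactly one edge, which has an arrowhead at $X_t$. It is never interior to a path and is never a descendant of another observed variable. So separations, and hence the PAGs, do not depend on $\sigma$.

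To bound degrees, consider an inducing path with nonempty interior in domain 0. Pendants and the $A_t$ cannot be colliders. If $B_t$ were interior, the path would be $X_t\to B_t\leftarrow B_{t-2}$, which is not inducing by acyclicity. The interior is therefore a run of consecutive $X$ variables, and the endpoints are their parents or spouses.

The proper descendants of an even-indexed $X$ are all $B$ variables, so it cannot be interior. The interior is thus a single odd-indexed $X_t$. One endpoint must be its descendant, and so must be $X_{t-1}$ or $X_{t+1}$.

It follows that each additional MAG edge joins an even-indexed $X_u$ to $A_{u\pm1}$, a pendant $E_{u\pm1,l}$, or $X_{u\pm2}$. Such an $X_u$ has degree at most $(s+4)+2(s+2)=3s+8$. Every other vertex has degree at most $s+4$. Domain 1 is symmetric, which proves property 1.

**Stable variables.** In every system, $\{B_t\}$ is $B_t$-closed in both graphs. In $\Sigma_\sigma$, the set $\{X_1,\dots,X_m,B_t\}$ is $X_t$-closed in both graphs, because its outside spouses are childless pendants.

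By Theorem 3.4, every unchanged variable in every member of the family is stable. Proposition 5.2 gives property 3. In particular, $X_1$ is stable in each $\Sigma_\sigma$ and is not stable in $\Sigma_\bot$.

**Each test distinguishes $\Sigma_\bot$ from at most one $\Sigma_\sigma$.** For fixed $(Y,W)$, whether a subset of $\{B_1,\dots,B_m\}$ satisfies (R1)–(R3) does not depend on $\sigma$. So an invariance whose requisite set contains only $B$ variables holds in every member of the family. Every invariance of $\Sigma_\bot$ is of this kind.

A test with different answers in $\Sigma_\bot$ and $\Sigma_\sigma$ is therefore an invariance $(Y,W)$ of $\Sigma_\sigma$ whose requisite set $Q$ contains some $X_t$. By Proposition 3.2(2), $Q$ is the same in both domains. Each neighbor $X_{t\pm1}$ is a spouse of $X_t$ and is its ancestor in one domain. Repeated use of (R2) gives $X_1,\dots,X_m\in Q$.

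No pendant lies in $Q$, since all pendants are changed. Rule (R1) then forces every pendant in $\sigma$ into $W$. Rule (R2) forces every other pendant out of $W$. Hence $W$ determines $\sigma$.

**Counting.** Suppose a deterministic algorithm makes fewer than $2^{sm}$ tests on $\Sigma_\bot$. Then some $\Sigma_\sigma$ gives the same answers to all of them, and the algorithm errs on one of these two systems.

Now take a randomized algorithm that makes at most $q$ tests and errs with probability at most $1/3$. For each $\sigma$, its probabilities of declaring $X_1$ stable in $\Sigma_\sigma$ and in $\Sigma_\bot$ differ by at least $1/3$. So its execution on $\Sigma_\bot$ makes a test distinguishing that $\Sigma_\sigma$ with probability at least $1/3$. Summing over $\sigma$ gives $q\ge2^{sm}/3$. ∎

### A.7 Proof for Corollary 6.3

Under a common causal order, or after one addition or deletion, the union graph is acyclic.

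After reversing $a\to b$, both $a$ and $b$ are changed. Any simple cycle of the union graph other than $a\to b\to a$ uses at most one of these two edges. It would then lie within one domain, which is impossible.

So $f=0$ in all these cases, and Theorem 6.1 applies. The last claim is Theorem 6.2 with $s=1$. ∎
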